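# A Square-Root Law for Multihop Deadline Scheduling of Unknown Persistent Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Two kinds of guarantees are known for scheduling packets with end-to-end deadlines over routes of at most $L$ links. For adversarial traffic, online algorithms collect an $\Omega(1/\log L)$ fraction of the optimum. For stochastic traffic with known or constant rates, they collect a $1-\epsilon$ fraction. We study the case in between, where rates are unknown and changing.

We assume that flows are mutually independent, that each emits at most one packet per slot, and that each retains at least an $e^{-1/\Delta}$ fraction of its arrival rate from one slot to the next. Rates may rise arbitrarily, and a flow may have any dependence over time. An adversarial trace takes this form once each flow is postponed by an independent geometric delay.

Let $d$ bound the lifetime of a packet. We give a polynomial-time algorithm that is given no traffic statistics and is a $(1-O(\epsilon))$-approximation when $\Delta\ge d/\epsilon^2$ and link capacities are $\Omega(\log^2(L/\epsilon)/\epsilon^3)$. We also prove lower bounds. In the worst network with large capacities, the best ratio is $1-\Theta(\sqrt{d/\Delta})$ for $\Delta\ge d$. For $\Delta\le d$ it is $1/\chi$ up to a factor $O(\log^2 2\chi)$, where $\chi=\min\{d/\Delta,\ln d\}$. If rates also rise slowly and packets carry flow labels, then capacity $O(\log(L/\epsilon)/\epsilon^2)$ and a horizon of $\lceil d/\epsilon\rceil$ slots suffice, whatever the number of flows.

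## 1 Introduction

Control, conferencing and streaming applications generate packets that are worthless after a deadline. A network carrying them must decide online which packets to admit and when to send them over which links. Each decision commits capacity that later and more valuable packets may need.

For adversarial arrivals, the known guarantees lose a factor logarithmic in the route length $L$ [2–5]. Tsanikidis and Ghaderi [1] showed that this loss disappears for stochastic arrivals once capacities reach $\Omega(\log(L/\epsilon)/\epsilon^2)$. Their theorems need the future arrival rates. These must either be supplied, or stay constant long enough for the rarest flow's rate to be estimated. The measured traces in [1] fit neither case, since they surge without warning. On those traces, the authors obtained good results from heuristics that forget the past every 30 or 100 slots.

This leaves open what separates the two theories. *How unpredictable can traffic be before near-optimal scheduling becomes impossible?*

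For independent flows and large capacities, we show that predictability is not needed. It is enough that demand does not *vanish* quickly. If rates decay on a time scale $\Delta$ and packets live for at most $d\le\Delta$ slots, the unavoidable worst-case loss is of order $\sqrt{d/\Delta}$. This holds even if an adversary starts new traffic of any volume and value in every slot, and even if no flow is ever seen twice.

In particular, consider any adversarial trace with at most one packet per flow per slot. Postponing each flow by an independent geometric delay with mean about $d/\epsilon^2$ lets an online algorithm come within $O(\epsilon)$ of the optimum of the perturbed trace.

### 1.1 Related Work

**Multihop networks.** Worst-case traffic is studied in [2–5]. For weighted packets, [5] obtains the ratio $\Omega(1/\log(Lw_{\max}/w_{\min}))$. Singh and Kumar [6] treat stochastic traffic under average capacity constraints and in a large-system limit.

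The closest work is [1], whose model and linear program we use. Its theorem for unknown rates assumes i.i.d. arrivals. It needs a horizon that grows with $d^2$, with the number of flows, and with the inverse square of the smallest rate. Its non-stationary results take future rates, or predictions of them, as input.

**Online allocation from samples.** Kesselheim, Radke, Tönnis and Vöcking [7] solve packing programs near-optimally in random order. Our Algorithm 1 is a continuous-time version of their method, and Lemma 1 follows their analysis. Running such an algorithm on samples goes back to [8], and forward and backward martingales are combined in a related way in [9].

Ghuge, Singla and Wang [10] showed that one sample per request gives a $(1-\epsilon)$-approximation with large budgets. Faw, Singla and Wang [11] obtained nearly optimal budgets. In that model the requests are independent of each other and of the samples, and the required budgets grow with the number of resources. Here the sample and the later packets come from the same flows and can be arbitrarily dependent. Their rates also differ, and our capacity requirement does not depend on the size of the network.

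**Pricing.** Exponential prices were used for online routing in [12]. Pricing the excess over a target consumption, and the robustness of such prices to added demand, are ideas from [10]. Integrating over weight thresholds comes from allocation with free disposal [13]. We combine these ideas with draining queues to obtain a guarantee on every sample path, with no dependence on the weights.

**Changing and perturbed inputs.** Restarts and variation budgets are standard in non-stationary optimization [14]. Smoothed competitive analysis was introduced in [15]. Our first lower bound embeds a rent-or-buy decision [16] in a ring. The second is in the spirit of hidden-path lower bounds for online packing with free disposal [17].

### 1.2 Contributions

**Near-Optimal Algorithm Without Statistics.** Theorem 1 bounds the loss for any independent flows that emit at most one packet per slot, given capacities $\Omega(\log^2(L/\epsilon)/\epsilon^3)$. Only decreases of rates enter the bound. The algorithm plans from a single slot of arrivals and does not need to know which packets belong to the same flow.

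**Matching Lower Bounds.** Theorem 3 shows that the loss $\sqrt{d/\Delta}$ is unavoidable in the worst network, however large the capacities. Together with Theorem 2, it also describes the passage to the worst-case regime. A constant ratio can be guaranteed exactly when $d/\Delta$ is bounded.

**Learning at the Capacity of the Known-Rate Algorithm.** Suppose rates drift slowly in both directions and packets carry flow labels. Theorem 4 then needs only the order of capacity that [1] needs for known i.i.d. traffic. It allows any dependence over time and any horizon of at least $\lceil d/\epsilon\rceil$ slots.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. The total weight of a set of packets $\mathcal Y$ is $w(\mathcal Y)$. Throughout, $\epsilon\in(0,1/20]$ and $\kappa=\ln(L/\epsilon)$. Constants in asymptotic notation are absolute.

## 2 Model and Definitions

The network is a directed graph. Link $\ell$ carries at most $C_\ell\in\mathbb N$ packets in each slot $t=1,2,\dots$, and $C_{\min}=\min_\ell C_\ell$. A *resource* is a pair $r=(\ell,t')$ of a link and a slot.

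There are finitely many flows. Flow $j$ has a source, a destination, a deadline $d_j\le d-1$ and a weight $w_j>0$. Different flows may have the same parameters. A packet arriving at the start of slot $t$ earns $w_j$ if it is delivered by the end of slot $t+d_j$. Packets may wait at nodes and may be dropped at any time.

A *route-schedule* for flow $j$ is a simple source–destination path together with increasing ages in $\{0,\dots,d_j\}$ at which its links are crossed. Simplicity loses nothing, because a cycle can be replaced by waiting. A route-schedule is *direct* if it never waits. We let $L\le d$ bound the number of links in a route-schedule.

Let $a_j^t\in\{0,1\}$ indicate an arrival of flow $j$ in slot $t$, and let $\lambda_j^t=\mathbb E a_j^t$. We assume that **the processes $(a_j^t)_{t\ge1}$ are independent across flows** and that $\sum_t\lambda_j^t<\infty$. Nothing is assumed about the joint law of one flow's arrivals.

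**Definition 1 (Persistent Traffic).** For $\Delta\in[1,\infty]$, let
$$
\nu_t=\sum_j w_j\big(e^{-1/\Delta}\lambda_j^t-\lambda_j^{t+1}\big)^+,\qquad V_\Delta=\sum_t\nu_t .
$$
The traffic is *$\Delta$-persistent* if $V_\Delta=0$, that is, if $\lambda_j^{t+1}\ge e^{-1/\Delta}\lambda_j^t$ for all $j$ and $t$.

Here are two examples.

- *Smoothed adversary.* An adversary picks any finite 0/1 arrival sequence for each flow. Each sequence is then postponed by an independent delay, equal to $n\ge0$ with probability proportional to $e^{-n/\Delta}$.
- *Adversarial sessions.* Sessions start at arbitrary times and follow independent on–off patterns with constant marginals. Each has an independent duration with finite mean and hazard rate at most $1-e^{-1/\Delta}$.

An online algorithm knows the network, $d$ and $L$. It sees the parameters of each packet on arrival. It is given neither the rates nor the list of flows.

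**Definition 2.** Let $W^\star$ be the largest weight that can be delivered in hindsight, and let $W_{\rm ALG}$ be the weight delivered by ALG. Then ALG is a *$\gamma$-approximation* if $\mathbb EW_{\rm ALG}\ge\gamma\,\mathbb EW^\star$.

## 3 Algorithms and Main Results

### 3.1 Algorithm 1: Rehearsal on a Snapshot

For demands $\mu=(\mu_j)$ and budgets $c=(c_\ell)$, let $F(\mu,c)$ be the value of the following program, in which $k$ ranges over direct route-schedules:
$$
\max_{x\ge0}\ \sum_j w_j\mu_j\sum_k x_{jk}\quad\text{s.t.}\quad \sum_kx_{jk}\le1\ \ \forall j,\qquad \sum_j\mu_j\sum_{k\ni\ell}x_{jk}\le c_\ell\ \ \forall\ell. \tag{1}
$$
This is the stationary program of [1], and its flow formulation there has polynomial size. The function $F$ is nondecreasing, and for $\alpha>0$ and $\mu'\ge0$,
$$
F(\alpha\mu,\alpha c)=\alpha F(\mu,c),\qquad F(\mu+\mu',c)\le F(\mu,c)+\sum_jw_j\mu'_j. \tag{2}
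$$
For a set $A$ of packets, $F(A,c)$ gives each packet unit demand. We fix an optimal solution that depends only on $c$ and the multiset of packet parameters, and that treats identical packets alike.

A *snapshot* is the set of packets arriving in one slot. Algorithm 1 simulates routing a snapshot and sends nothing.

> **Algorithm 1: Rehearsal**
>
> **Input:** a snapshot and integer budgets $c_\ell$.
>
> 1. Give each packet $p$ an independent clock $U_p$, uniform on $[0,1]$.
> 2. For each $p$, in increasing order of clocks:
>    - Solve $F(A,(1-\epsilon)U_p\,c)$, where $A$ is the set of packets with clocks at most $U_p$.
>    - Propose route $k$ with probability $x_{pk}$, and no route with the remaining probability.
>    - Accept the proposal if each of its links $\ell$ carries fewer than $c_\ell$ accepted routes.
> 3. Output $g_\ell(\tau)$, the number of accepted routes that cross $\ell$ at age $\tau$.

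We set $g_\ell(\tau)=0$ for $\tau<0$. By construction, $\sum_\tau g_\ell(\tau)\le c_\ell$.

### 3.2 Algorithm 2: Pricing Against a Snapshot

If the snapshot recurred in every slot, resource $(\ell,t')$ would receive $g_\ell(t'-t)$ bookings in slot $t$. Algorithm 2 raises the price of a resource when its actual bookings run ahead of this pace. Set
$$
H=\lceil d/\epsilon\rceil,\qquad c_\ell=\lfloor(1-\epsilon)C_\ell\rfloor,\qquad B_\ell=\frac{\epsilon^2C_\ell}{3\kappa},\qquad K=\lceil6\kappa/\epsilon^2\rceil .
$$
Each resource $r=(\ell,t')$ has a counter $Q_r(\theta)$ for every weight threshold $\theta\ge0$. Its price is
$$
\pi_r=\int_0^\infty\psi_\ell(Q_r(\theta))\,d\theta,\qquad
\psi_\ell(q)=\begin{cases}0,&q<B_\ell,\\[2pt] \dfrac{\epsilon}{L}\,e^{\epsilon(q/B_\ell-1)},&q\ge B_\ell.\end{cases}
$$
The price of a route-schedule is the sum of the prices of the resources it uses.

> **Algorithm 2: Pricing Against a Snapshot (PAS)**
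>
> Divide time into frames of $H+d$ slots. In a frame starting at slot $t_0$:
>
> 1. Run Algorithm 1 on the arrivals of slot $t_0$. Set all counters to zero.
> 2. In each slot $t=t_0,\dots,t_0+H-1$, assign each arriving packet an independent uniform *round* in $[K]$. For each round in turn:
>    - **Admit.** Examine its packets one at a time. Admit a packet of weight $w$ on a cheapest route-schedule if that price is at most $w$. On admission, add 1 to $Q_r(\theta)$ for all resources $r$ used and all $\theta<w$.
>    - **Drain.** Replace every counter $Q_{(\ell,t')}(\theta)$ by $\big(Q_{(\ell,t')}(\theta)-g_\ell(t'-t)/K\big)^+$.
> 3. Reject the arrivals of the last $d$ slots.
>
> In each slot, link $\ell$ sends the $C_\ell$ heaviest surviving packets booked on it and drops the rest.

The rounds only order the computation at the start of a slot. Each counter is a step function of $\theta$, with steps at the weights of admitted packets. PAS therefore needs one linear program per snapshot packet and one shortest-path computation per arrival.

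**Theorem 1.** *Suppose $C_{\min}\ge72\,\epsilon^{-3}\ln^2(L/\epsilon)$. For any traffic as in Section 2 and every $\Delta\in[1,\infty]$,*
$$
\mathbb EW_{\rm PAS}\ \ge\ \Big(1-13\epsilon-\frac{3d}{\epsilon\Delta}\Big)\mathbb EW^\star-\frac{3d}{\epsilon}V_\Delta .
$$
*In particular, PAS is a $(1-16\epsilon)$-approximation for $\Delta$-persistent traffic whenever $\Delta\ge d/\epsilon^2$.*

**Remark 1.** The ratio and the capacity requirement do not depend on the network size, the number of flows, the weights, the offered load or any mixing time.

**Remark 2.** Persistence concerns arrival probabilities only. Every flow may consist of a single packet, with parameters that never recur. Estimating individual rates is then impossible.

Variants of PAS cover traffic that vanishes within a packet's lifetime.

**Theorem 2.** *There is an absolute constant $c_0$ for which the following hold.*

*(a) If $1\le\Delta\le d$ and $C_{\min}\ge c_0\ln^2(2d)$, a variant of PAS that is given $\Delta$ is an $\Omega(\Delta/d)$-approximation for $\Delta$-persistent traffic.*

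*(b) If $C_{\min}\ge c_0\ln^2(2L)$, a variant of PAS is an $\Omega(1/\ln(2L))$-approximation on every finite arrival sequence, with arbitrary weights.*

### 3.3 Limits of Online Scheduling

**Theorem 3.** *Let $d\ge4$ and $\Delta\ge1$. There are networks with arbitrarily large $C_{\min}$ on which every randomized online algorithm has, for some $\Delta$-persistent traffic, approximation ratio at most*

*(a) $1-\Omega\big(\sqrt{d/\Delta}\big)$, if $\Delta\ge d$;*

*(b) $O\big(\ln^2(2\chi)/\chi\big)$ with $\chi=\min\{d/\Delta,\ln d\}$, if $\Delta\le d$. This holds even with unit weights.*

Let $\gamma^\star(d,\Delta)$ be the best ratio that can be guaranteed for $\Delta$-persistent traffic on all networks with sufficiently large capacities. For $d\ge4$, Theorems 1–3 give
$$
1-\gamma^\star=\Theta\big(\sqrt{d/\Delta}\big)\quad(\Delta\ge d),\qquad\quad
\Omega\Big(\frac1\chi\Big)\le\gamma^\star\le O\Big(\frac{\ln^2 2\chi}{\chi}\Big)\quad(\Delta\le d).
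$$

### 3.4 Smaller Capacity Without Surges

Theorem 1 needs more capacity than [1], by a factor of order $\kappa/\epsilon$. This factor can be removed when rates also rise slowly.

**Theorem 4.** *Consider independent flows on a horizon $T\ge\lceil d/\epsilon\rceil$, with packets labelled by their flows. Suppose that*
$$
e^{-1/\Delta}\lambda_j^t\le\lambda_j^{t+1}\le e^{1/\Delta}\lambda_j^t\qquad\text{for all } j \text{ and all } t<T,
$$
*where $\Delta\ge d/\epsilon^2$. If $C_{\min}\ge50\,\epsilon^{-2}\ln(L/\epsilon)$, there is a polynomial-time online $(1-16\epsilon)$-approximation that knows $T$ but not the rates.*

## 4 Proofs of Main Theorems

We prove Theorems 1 and 3 here. Theorems 2 and 4 reuse the same lemmas and are proved in Appendix A.

### 4.1 Proof of Theorem 1

There are four steps. Step 1 extends the rehearsal to give a route to every flow, including those absent from the snapshot. Step 2 uses these routes to find a valuable set of real packets whose bookings follow the rehearsed pace. Step 3 shows that the prices earn almost as much as any such set. Step 4 compares each frame with the optimum of the *previous* frame, which is why increases in rates cost nothing.

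In Steps 1–3 we fix a frame starting at $t_0$, and write $\hat a_j=a_j^{t_0}$ and $\lambda_j=\lambda_j^{t_0}$.

**Step 1.** Give every flow $j$ an independent uniform clock $U_j$, and let
$$
A_j=\{i:\hat a_i=1,\ U_i<U_j\}.
$$
Let $R_j$ be the route that Algorithm 1 would accept for $j$ if $j$ were in the snapshot. That is, draw a proposal from the program on $A_j\cup\{j\}$ and test it against the accepted routes of $A_j$. Write $R_j=\varnothing$ if nothing is accepted.

The output of Algorithm 1 counts exactly the routes $R_j$ with $\hat a_j=1$. Moreover, **$R_j$ is independent of the whole arrival process of flow $j$.**

**Lemma 1.** *If every $c_\ell\ge40\kappa/\epsilon^2$, then $\sum_jw_j\lambda_j\Pr[R_j\ne\varnothing]\ge(1-3\epsilon)F(\lambda,c)$.*

*Proof.* The left side is the expected weight accepted by Algorithm 1. Put $\bar c=(1-\epsilon)c$ and $A(u)=\{j:\hat a_j=1,\ U_j\le u\}$. Flows belong to $A(u)$ independently, with probabilities $u\lambda_j$.

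*Value of the proposals.* Let $x^\star$ be optimal for $F(\lambda,\bar c)$. Put
$$
S_\ell=\sum_{j\in A(u)}\sum_{k\ni\ell}x^\star_{jk},\qquad m_\ell=u\bar c_\ell,\qquad m=\min_\ell m_\ell .
$$
We obtain a feasible solution for $F(A(u),u\bar c)$ by multiplying each $x^\star_{jk}$, $j\in A(u)$, by
$$
\min\Big\{1,\min_{\ell\in k}\frac{m_\ell}{S_\ell}\Big\}\ \ge\ 1-\max_{\ell\in k}\Big(\frac{S_\ell}{m_\ell}-1\Big)^+ .
$$
Given $j\in A(u)$, we have $S_\ell\le1+S'_\ell$, where $S_\ell'$ is a sum of independent $[0,1]$ variables with mean at most $m_\ell$.

Suppose $m\ge\kappa$ and take $\xi=\sqrt{m\kappa}\le m$. Then
$$
\mathbb Ee^{\xi(S'_\ell/m_\ell-1)}\le\exp\big(m_\ell(e^{\xi/m_\ell}-1)-\xi\big)\le e^{\xi^2/m}=e^\kappa .
$$
Jensen's inequality gives
$$
\mathbb E\max_{\ell\in k}(S'_\ell/m_\ell-1)^+\le\xi^{-1}\ln(1+Le^\kappa)\le2\sqrt{\kappa/m}.
$$
Since also $1/m\le\sqrt{\kappa/m}$,
$$
\mathbb EF(A(u),u\bar c)\ge u\Big(1-3\sqrt{\kappa/(u\bar c_{\min})}\Big)F(\lambda,\bar c).
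$$
This inequality is trivial when $m<\kappa$.

Given $U_j=u$, the set $A_j\cup\{j\}$ has the law of $A(u)$ conditioned on containing $j$. Hence the expected weight of the proposals made by snapshot packets is
$$
\int_0^1\frac{\mathbb EF(A(u),u\bar c)}{u}\,du\ \ge\ \Big(1-6\sqrt{\kappa/\bar c_{\min}}\Big)F(\lambda,\bar c)\ \ge\ (1-\epsilon)^2F(\lambda,c).
$$

*Rejections.* Fix a link $\ell$, and put $z=1/(1-\epsilon)$ and $\beta=(z-1)\bar c_\ell=\epsilon c_\ell$. Run the rehearsal on a fixed set of $n$ packets whose clocks are uniform on $[0,u]$. Let $X$ count its proposals through $\ell$. We claim that $\mathbb Ez^X\le e^{\beta u}$.

The claim is clear for $n=0$. For $n\ge1$, the largest clock $v$ has density $nv^{n-1}/u^n$. It belongs to a uniformly random packet, which by (1) proposes $\ell$ with probability at most $v\bar c_\ell/n$. Given that packet, its clock and its proposal, the other clocks are uniform on $[0,v]$. By induction,
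$$
\mathbb Ez^X\le u^{-n}\int_0^uv^{n-1}(n+\beta v)e^{\beta v}\,dv=e^{\beta u}.
$$
Markov's inequality now gives
$$
\Pr[X\ge c_\ell]\le e^{\epsilon c_\ell}(1-\epsilon)^{c_\ell}\le e^{-\epsilon^2c_\ell/2}\le\epsilon/L.
$$
Conditioned on $U_j$, the set $A_j$ and the proposal of $j$, the clocks in $A_j$ are independent and uniform on $[0,U_j]$. A union bound over the links of the proposal shows that it is rejected with probability at most $\epsilon$. ∎

**Step 2.** A flow's route is correlated with the sampling errors in the snapshot, and it may favor links whose demand was underestimated. We therefore cannot bound real overloads by a union bound along the route. Instead we bound each link's expected excess *relative to its expected use*.

**Lemma 2.** *Let $(X_i,Y_i)_{i\le n}$ be $\{0,1\}^2$-valued and adapted to a filtration $(\mathcal F_i)$, with*
$$
\mathbb E[Y_i\mid\mathcal F_{i-1}]\le(1-\epsilon)\,\mathbb E[X_i\mid\mathcal F_{i-1}].
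$$
*Put $X=\sum X_i$ and $Y=\sum Y_i$. Then for every integer $b\ge0$,*
$$
\mathbb E(Y-X-b)^+\le\epsilon^{-1}(1-\epsilon)^b\,\mathbb EY .
$$

*Proof.* Consider the walk $S_i=\sum_{i'\le i}(Y_{i'}-X_{i'})$. Let $p_+$ and $p_-$ be the conditional probabilities of an up-step and a down-step, and let $p$ be that of $X_i=Y_i=1$. The hypothesis says $p_++p\le(1-\epsilon)(p_-+p)$, so $p_+\le(1-\epsilon)p_-$. Thus $(1-\epsilon)^{-S_i}$ is a nonnegative supermartingale.

Apply the maximal inequality from the first time the walk reaches 1. For $m\ge1$,
$$
\Pr[\max_iS_i\ge m]\le(1-\epsilon)^{m-1}\Pr[\max_iS_i\ge1]\le(1-\epsilon)^{m-1}\mathbb EY.
$$
Summing over $m>b$ proves the lemma. ∎

The lemma allows any dependence between $X_i$ and $Y_i$. This is what lets a flow's future depend on its own snapshot.

Let $\mathcal Y$ be a set of packets from the first $H$ slots of the frame, each with an assigned route-schedule. For each resource $r=(\ell,t')$, define a queue $Z_r$ that starts empty. It gains one unit whenever PAS examines a packet of $\mathcal Y$ whose assigned route-schedule uses $r$. It is drained in the same way as the counters of $r$. We say that $\mathcal Y$ *conforms* if $Z_r\le B_\ell$ at all times, for all $r$.

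**Lemma 3.** *Under the capacity condition of Theorem 1, there is a random conforming set $\mathcal Y$ with*
$$
\mathbb Ew(\mathcal Y)\ge(1-\epsilon)^2\sum_{t=t_0}^{t_0+H-1}\sum_jw_j\min\{\lambda_j^t,\lambda_j\}\Pr[R_j\ne\varnothing].
$$

*Proof.* Mark arrivals using independent coins, so that flow $j$ has a marked packet in slot $t$ with probability $(1-\epsilon)\min\{\lambda^t_j,\lambda_j\}$. The marking is used only in the analysis. Let $\mathcal Y_0$ consist of the marked packets of flows with $R_j\neq\varnothing$, each assigned the route $R_j$. By independence, $\mathbb Ew(\mathcal Y_0)$ is $1-\epsilon$ times the double sum in the statement.

Fix $r=(\ell,t')$ and an interval $I$ of consecutive rounds of the frame within slots $t'-L+1,\dots,t'$. No other slot contributes arrivals or drain to $Z_r$. Let $Y_r(I)$ count the packets of $\mathcal Y_0$ in these rounds that use $r$. Let $G_r(I)$ be the sum of the drain amounts $g_\ell(t'-t)/K$ over these rounds. Put $b_\ell=\lfloor B_\ell/2\rfloor$.

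For each pair $(r,I)$, delete the lightest $\lceil(Y_r(I)-G_r(I)-b_\ell-1)^+\rceil$ of the packets counted by $Y_r(I)$. Let $\mathcal Y$ be what remains after all deletions.

*The set $\mathcal Y$ has almost the weight of $\mathcal Y_0$.* Let $Y^\theta$ count the packets in $Y_r(I)$ of weight above $\theta$. We first bound $\mathbb E(Y^\theta-G_r(I)-b)^+$ for an arbitrary integer $b\ge0$.

Condition on all clocks and reveal the flows in clock order. For each flow, reveal first $R_j$, and then its arrivals, marks and rounds. The route $R_j$ crosses $\ell$ at no more than one age $\tau$, so only the packet from slot $t'-\tau$ can use $r$. Let $\phi_j$ be the fraction of that slot's rounds that lie in $I$. Set $\phi_j=0$ if $R_j$ avoids $\ell$ or if $w_j\le\theta$.

The contribution $Y_j\in\{0,1\}$ of flow $j$ to $Y^\theta$ has conditional mean at most $(1-\epsilon)\lambda_j\phi_j$. Let $X_j$ be $\hat a_j$ times a fresh Bernoulli($\phi_j$) variable. Its conditional mean is $\lambda_j\phi_j$. Averaging $\sum_jX_j$ over the fresh variables gives $\sum_j\hat a_j\phi_j\le G_r(I)$. Jensen's inequality and Lemma 2 yield
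$$
\mathbb E(Y^\theta-G_r(I)-b)^+\le\epsilon^{-1}(1-\epsilon)^{b}\,\mathbb EY^\theta. \tag{3}
$$

To leave room for rounding, we carry out the deletions above with $b'_\ell=b_\ell-1$ in place of $b_\ell$. The pair $(r,I)$ then retains at most $\lfloor G_r(I)\rfloor+b_\ell$ packets. It deletes at most $(Y^\theta-G_r(I)-b'_\ell)^+$ packets of weight above $\theta$.

Integrating (3) over $\theta$ bounds the expected weight deleted for $(r,I)$. It is at most $\epsilon^{-1}(1-\epsilon)^{b'_\ell}$ times the expected weight counted by $Y_r(I)$. Each packet is counted by at most $L(LK)^2$ pairs. We have $K\le(L/\epsilon)^4$, and $B_\ell\ge24\kappa/\epsilon$ gives $b'_\ell\ge11\kappa/\epsilon$. So the expected deleted weight is at most
$$
L^3(L/\epsilon)^8\,\epsilon^{-1}(\epsilon/L)^{11}\,\mathbb Ew(\mathcal Y_0)\le\epsilon\,\mathbb Ew(\mathcal Y_0).
$$

*The set $\mathcal Y$ conforms.* Consider any round. Let $I$ extend back from it to the most recent round that began with $Z_r=0$. Before the current drain, $Z_r$ is at most the number of arrivals in $I$ minus the drain in all earlier rounds of $I$. This is at most $b_\ell+C_\ell/K\le B_\ell$. ∎

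**Step 3.** The next lemma is deterministic and places no restriction on the packets outside $\mathcal Y$.

**Lemma 4.** *Suppose the drain amounts of each resource $(\ell,t')$ sum to at most $(1-\epsilon)C_\ell$ over the frame. Then PAS delivers weight at least $(1-4\epsilon)w(\mathcal Y)$ for every conforming set $\mathcal Y$.*

*Proof.* Let $W$ be the admitted weight, and let $\Pi\le W$ be the sum of the prices at which packets are admitted. Let $\Pi_{\mathcal Y}$ be the total price of the route-schedules assigned to $\mathcal Y$, each evaluated when its packet is examined. PAS takes a cheapest route-schedule whenever its price is at most the weight. Hence
$$
W-\Pi\ge w(\mathcal Y)-\Pi_{\mathcal Y}. \tag{4}
$$

Fix $r$ and $\theta$, omit the subscripts, and consider the potential
$$
\Phi=\int_0^{(Q-Z)^+}\psi(y+B)\,dy .
$$
If one packet increments both $Z$ and $Q$, update $Z$ first. There are three kinds of change.

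- *$Z$ increases.* Beforehand $Z\le B-1$. If $Q\ge B$, then $Q-Z-1\ge Q-B\ge0$, so $\Phi$ falls by at least $\psi(Q)$. If $Q<B$, the same is true because $\psi(Q)=0$.
- *$Q$ increases.* Then $\Phi$ rises by at most $\psi(Q+B+1)\le\psi(Q+2B)\le e^{2\epsilon}(\psi(Q)+\epsilon/L)$.
- *Both are drained.* Then $(Q-Z)^+$ does not increase, and neither does $\Phi$.

The potential starts at zero and stays nonnegative, so its total fall is at most its total rise. Integrate over $\theta$ and sum over $r$. An admitted packet of weight $w$ increments the counters of at most $L$ resources, and only for $\theta<w$. Therefore
$$
\Pi_{\mathcal Y}\le e^{2\epsilon}(\Pi+\epsilon W).
$$
Combined with (4) and $\Pi\le W$, this gives $w(\mathcal Y)\le e^{2\epsilon}(1+\epsilon)W$.

It remains to bound the drops. Let $n_r(\theta)$ count the packets of weight above $\theta$ booked on $r=(\ell,t')$. The lightest packets are dropped, so the weight lost at $r$ is at most
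$$
\int_0^\infty(n_r(\theta)-C_\ell)^+\,d\theta. \tag{5}
$$
Every such booking after the first $C_\ell$ finds $Q_r(\theta)\ge\epsilon C_\ell$, by the bound on the total drain. Also $\psi_\ell(\epsilon C_\ell)=(\epsilon/L)e^{3\kappa-\epsilon}\ge1/\epsilon$. So (5) is at most $\epsilon$ times the prices charged for $r$.

The total dropped weight is thus at most $\epsilon\Pi\le\epsilon W$. Finally, $(1-\epsilon)e^{-2\epsilon}/(1+\epsilon)\ge1-4\epsilon$. ∎

**Step 4.** Let frame $i$ start at $t_i$, and put
$$
P=H+d,\qquad \rho=e^{-P/\Delta},\qquad V_i=\sum_{t_i\le t<t_{i+1}}\nu_t,\qquad F_i=F(\lambda^{t_i},C).
$$
Iterating Definition 1 gives
$$
\sum_jw_j(\rho\lambda_j^s-\lambda_j^t)^+\le V_i\qquad\text{for } t_i\le s\le t\le t_{i+1}. \tag{6}
$$

The last $d$ slots of each frame empty the network, so frames do not interact. The drain of a resource sums to at most $\sum_\tau g_\ell(\tau)\le c_\ell$, as Lemma 4 requires. Moreover, $c_\ell\ge(1-2\epsilon)C_\ell$ and
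$$
\min\{\lambda_j^t,\lambda_j^{t_i}\}\ge\rho\lambda_j^{t_i}-(\rho\lambda_j^{t_i}-\lambda_j^t)^+.
$$
By Lemmas 1, 3 and 4 and by (6), the weight $W_i$ that PAS delivers in frame $i$ satisfies
$$
\mathbb EW_i\ge(1-11\epsilon)\rho HF_i-HV_i. \tag{7}
$$

Let $W_i^\star$ be the weight that an optimal schedule delivers among the arrivals of frame $i$. These packets cross link $\ell$ at most $(P+d)C_\ell$ times. Taking the expected number sent on each path gives a feasible solution of (1), so
$$
\mathbb EW_i^\star\le F\Big(\sum_{t_i\le t<t_{i+1}}\lambda^t,\ (P+d)C\Big). \tag{8}
$$
Now use (6) to compare each $\lambda^t$ with the rates at the start of the *next* frame. By (2),
$$
\rho\,\mathbb EW_i^\star\le(P+d)F_{i+1}+PV_i .
$$
Since $H/(P+d)\ge1-2\epsilon$, it follows that $HF_{i+1}\ge(1-2\epsilon)\rho\,\mathbb EW_i^\star-HV_i$. Substituting in (7) and summing over frames,
$$
\mathbb EW_{\rm PAS}\ge(1-13\epsilon)\rho^2\,\mathbb EW^\star-2HV_\Delta .
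$$
The bounds $\rho^2\ge1-2P/\Delta$ and $2H\le2P\le3d/\epsilon$ complete the proof. ∎

### 4.2 Proof of Theorem 3

In both parts we draw the rates at random from a family of $\Delta$-persistent instances. An upper bound on the ratio of the two expectations then holds for some member of the family.

#### Part (a)

We build a network with two modes of operation. Switching between them wastes a packet lifetime of capacity, and a slight drift in one rate decides which mode is better.

Let $h=d-2$, and let $M$ be the least positive multiple of 16 with $hM^2\ge16\Delta$. Then $M=O(\sqrt{\Delta/d})$. Let $N$ be a large integer.

**Step A: the network.** Take a directed ring of $2h$ links of capacity $N$, with opposite links $e$ and $f$. Add a link $e_0$ of capacity $MN$ from a new node to the tail of $e$. There are three kinds of packets. Each has a unique route and a deadline that allows no waiting.

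| Kind | Route | Weight | Arrivals in slot $t$ |
|---|---|---|---|
| A | $e_0,e,\dots,f$ | $M+1$ | $N$ flows of rate 1 |
| B | $f,\dots,e$ | $M$ | $N$ flows of rate 1 |
| S | $e_0$ | $2$ | $MN$ flows of rate $1-\sigma(t)/M$ |

Given $\sigma$, arrivals are independent across slots and flows.

Group the slots into blocks of $2h$, and the blocks into phases. In each phase, $\sigma$ is 0 for $M$ blocks, rises linearly to 1 over $M/16$ blocks, and stays at 1 for $M/2+1$ blocks. An independent fair coin then decides the rest of the phase.

- In a *long* phase, $\sigma$ stays at 1 for $M$ more blocks and then falls linearly to 0 over $M/16$ blocks.
- In a *short* phase, it falls to 0 over $M/16$ blocks and stays there for $M$ blocks.

A phase has at most $3M$ blocks. The rate of an S-flow is at least $15/16$ and changes by at most $8/(hM^2)\le1/(2\Delta)$ per slot. After the last phase, every rate decays by the factor $e^{-1/\Delta}$ per slot. The traffic is therefore $\Delta$-persistent.

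**Step B: reduction to tracking.** A B-packet from slot $t+h+1$ competes on $f$ with the A-packets from slot $t$. It competes on $e$ with those from slot $t+2h$. The problem thus splits by residues modulo $2h$.

Fix a residue, and let $t$ be its slot in block $i$. Let $N\alpha_i$ be the number of delivered A-packets from that slot. Write $\sigma_i=\sigma(t)$, and let $N(M-\sigma_i+\zeta_i)$ be the number of S-arrivals in that slot. Then $\mathbb E|\zeta_i|\le N^{-1/2}$.

At most $N(1-\max\{\alpha_i,\alpha_{i+1}\})$ B-packets from slot $t+h+1$ are delivered. Up to an error of $2|\zeta_i|$, the reward of these three groups, divided by $N$, is at most
$$
(M+1)\alpha_i+M\big(1-\max\{\alpha_i,\alpha_{i+1}\}\big)+2\big(M-\max\{\alpha_i,\sigma_i\}\big).
$$
This equals $3M-\sigma_i-\mathrm{cost}_i$, where
$$
\mathrm{cost}_i=|\alpha_i-\sigma_i|+M(\alpha_{i+1}-\alpha_i)^+ .
$$
An offline schedule attains this value, up to the same error, for any 0/1 sequence $\alpha$.

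**Step C: the cost of a phase.** Offline, use $\alpha=0$ throughout a short phase, at cost at most $5M/8+1$. In a long phase, use $\alpha=1$ exactly on the blocks where $\sigma$ stays at 1, at cost at most $9M/8$. The mean offline cost is at most $7M/8+1/2$.

For the online algorithm, let $p$ be the minimum of $\alpha_i$ over the first $M$ blocks. Let $q$ be its maximum over the first $M/2$ blocks in which $\sigma$ stays at 1. The A-packets from those blocks are delivered or lost by the end of the following block, before the coin affects any arrival. So $q$ is independent of the coin.

A short phase costs at least
$$
Mp+M(q-p)^++\tfrac M2(1-q)\ \ge\ Mq+\tfrac M2(1-q).
$$
In a long phase, let $q'$ be the maximum of $\alpha_i$ over the $M$ additional blocks. The cost is at least
$$
Mp+M(q'-p)^++M(1-q')+\tfrac M2(1-q)\ \ge\ M+\tfrac M2(1-q).
$$
These two bounds average to $M$.

For large $N$, the online algorithm therefore loses at least $NM/16$ per phase and residue in expectation. The offered weight per phase and residue is $O(NM^2)$. The first $h+1$ slots, the last phase and the decaying tail carry an expected weight that does not grow with the number of phases. With enough phases, the relative loss is $\Omega(1/M)=\Omega(\sqrt{d/\Delta})$. ∎

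#### Part (b)

We may assume that $\chi$ exceeds a large constant. Put
$$
n=\lfloor\chi/(8\ln\chi)\rfloor,\qquad \Gamma=\lceil2\Delta\ln n\rceil,\qquad R=n^n .
$$
Then $n\ln n\le\chi/8$, so $n\Gamma\le3d/8$ and $R\le d^{1/8}$. In particular, $n\Gamma+2R\le d$.

**Step A: the network.** Let $E$ be the set of nonempty words over $[n]$ of length at most $n$. List those of length $n$ as $\eta_1,\dots,\eta_R$. A word $v$ *branches off* $\eta$ if $v$ is not a prefix of $\eta$ but becomes one when its last letter is removed.

Let $\mathcal Z=\mathbb Z_{R+1}^E$, with unit vectors $\mathbf e_v$. Create nodes $(m,z)$ for $0\le m\le R$ and $z\in\mathcal Z$. Add the following links, all of capacity $N$.

- For each $i\in[n]$ and each $z$, add a path of $(n-i+1)\Gamma$ links from a source $s_{i,z}$ to $(0,z)$.
- For each $m\in[R]$, $z\in\mathcal Z$ and $v\in E$, add a two-link path from $(m-1,z)$ to $(m,z+\mathbf e_v)$. For fixed $m$ and $z$, the words that branch off $\eta_m$ share their first link. All other links are distinct.

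Packets of type $(v,z)$ have unit weight and travel from $s_{|v|,z}$ to $(R,z+R\mathbf e_v)$ with no time to wait. Such a packet must add $\mathbf e_v$ at each of the $R$ steps, so its route is unique.

**Step B: the traffic.** Draw $\omega$ uniformly from $[n]^n$. Stage $i\in[n]$ starts in slot $t_i=1+(i-1)\Gamma$ and activates the $n$ words $\omega_1\cdots\omega_{i-1}a$ with $a\in[n]$.

For each activated word $v$ and each $z$, there are $N$ flows of type $(v,z)$. Their rate is 0 before $t_i$ and $e^{-s/\Delta}$ in slot $t_i+s$, with independent arrivals. This traffic is $\Delta$-persistent. A packet that arrives with offset $s$ reaches $(0,z)$ at the start of slot $1+n\Gamma+s$, whatever its stage.

**Step C: the comparison.** We divide all counts by $|\mathcal Z|$. At most one prefix of $\omega$ branches off any given $\eta_m$. So the offline schedule can deliver every packet whose word is a prefix of $\omega$, and it earns at least $nN\Delta$ in expectation.

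The packets delivered online fall into three classes.

1. *Offset $s\ge\Gamma$.* Their expected number is at most $n^2Ne^{-\Gamma/\Delta}(\Delta+1)\le N(\Delta+1)$.
2. *Offset $s<\Gamma$, with a word that is not a prefix of $\omega$.* All these words branch off $\omega$. The packets cross the shared links belonging to $\omega$ within the same $\Gamma$ slots, so at most $N\Gamma$ are delivered.
3. *Offset $s<\Gamma$, with a word that is a prefix of $\omega$.* In stage $i$, at most $N\Gamma$ packets with offset below $\Gamma$ leave the source. They leave before any arrival depends on $\omega_i$, so each has the right last letter with probability $1/n$. Over all stages this gives at most $N\Gamma$ in expectation.

The ratio is at most $(2\Gamma+\Delta+1)/(n\Delta)=O(\ln n/n)=O(\ln^2\chi/\chi)$. ∎

## 5 Discussion

**Other perturbations.** Suppose each flow of an adversarial trace is postponed by an independent unimodal delay whose largest probability is $p$. Each rate is then a sum of shifted copies of the delay distribution. Hence $V_\infty\le pW_{\rm tot}$, where $W_{\rm tot}$ is the offered weight. Theorem 1 therefore also covers uniform delays on $\Delta$ slots, with loss at most $13\epsilon\,\mathbb EW^\star+3dW_{\rm tot}/(\epsilon\Delta)$. Unlike the bound for geometric delays, this one weakens under heavy overload.

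**Bursts within a flow.** Suppose a labelled flow may emit up to $D$ packets per slot. Split each link into $D$ slices of capacity $\lfloor C_\ell/D\rfloor$. Give flow $j$ a uniform shift $\xi_j\in\mathbb Z_D$, and send its $i$-th packet in each slot to slice $i+\xi_j$. Each slice sees independent 0/1 flows with rates $\lambda_j^t/D$, and (8) depends only on rates. Theorems 1 and 4 thus extend, with $2D$ times the capacity and a further loss of $\epsilon$.

**Limitations.** Independence across flows cannot simply be dropped, since a delay shared by all flows only translates a worst-case instance in time. PAS is centralized, and its constants have not been optimized. We do not know whether the capacity in Theorem 1 can be reduced to that of Theorem 4.

## 6 Conclusions

For independent flows on links of sufficient capacity, near-optimal deadline scheduling needs neither known rates nor stationarity nor independence over time. It is enough that demand decays slowly relative to a packet's lifetime, and the worst-case loss is then of order $\sqrt{d/\Delta}$. The exact capacity needed in the presence of surges remains open, as does a distributed algorithm with the same guarantee.

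## Appendix A: Remaining Proofs

### A.1 Proof of Theorem 2

Fix $\epsilon=1/20$. Choose $c_0$ large enough that the capacity conditions of Lemmas 1 and 3 hold below.

**Part (a).** Round $\Delta$ down to an integer and use $L=d$. Divide time into windows of $\Delta$ slots, and let $m=\lceil d/\Delta\rceil+1$. Choose a uniformly random residue modulo $m$, and admit packets only in the windows with that residue. Each such window starts a frame with $H=\Delta$. These frames do not interact.

Waiting can now be useful, so we allow all route-schedules in (1) and in Algorithm 1. Replace the constraint for link $\ell$ by one constraint for each pair $(\ell,i)$. It counts the crossings of $\ell$ at ages in $[i\Delta,(i+1)\Delta)$ and has budget $\lfloor(1-\epsilon)C_\ell/2\rfloor$. Let $F'$ be the value function of this program.

The three lemmas still apply.

- Lemma 1 uses only that a route-schedule enters at most $L$ constraints.
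- Lemma 3 uses only that a route-schedule crosses each link at most once, at an age below $L$, and that $g_\ell(\tau)\le C_\ell$.
- The drain of a resource involves $\Delta$ consecutive ages, and hence at most two budgets. So the hypothesis of Lemma 4 holds.

Within a window starting at $t_0$, persistence gives $\lambda^t\ge e^{-1}\lambda^{t_0}$. If it is chosen, the window therefore earns $\Omega(\Delta)F'(\lambda^{t_0},C)$ in expectation.

The preceding window has expected demand at most $e\Delta\lambda^{t_0}$. Its packets can use a pair $(\ell,i)$ during at most $2\Delta$ slots. The optimum thus earns at most $e\Delta F'(\lambda^{t_0},C)$ from them in expectation. Each window is chosen with probability $1/m=\Omega(\Delta/d)$, and summing over windows proves the claim.

**Part (b).** Run PAS with $g=0$ and a single unending frame. Keep each packet of an optimal schedule independently with probability $\epsilon^2/(6\kappa)=B_\ell/(2C_\ell)$. Then delete every kept packet that uses a resource with more than $B_\ell$ kept packets. The remaining set conforms.

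Given that a packet is kept, the number of other kept packets on one of its resources has mean at most $B_\ell/2$. By a Chernoff bound, it exceeds $B_\ell-1\ge3B_\ell/4$ with probability at most $e^{-B_\ell/24}\le\epsilon/L$. Hence some conforming set has weight at least $(1-\epsilon)\epsilon^2W^\star/(6\kappa)$. Lemma 4 completes the proof. ∎

### A.2 Proof of Theorem 4

Partition $[T]$ into frames with lengths between $H$ and $2H$, and put $\rho=e^{-2H/\Delta}$. Consider a frame of length $P$ starting at $t_0$. Throughout it,
$$
\rho\lambda_j^{t_0}\le\lambda_j^t\le\rho^{-1}\lambda_j^{t_0}.
$$

With flow labels, the routes $R_j$ from Step 1 can be computed online. Run Algorithm 1 with budgets $c_\ell=\lfloor(1-\epsilon)C_\ell\rfloor\ge(1-2\epsilon)C_\ell\ge40\kappa/\epsilon^2$. For a flow outside the snapshot, draw its clock and compute $R_j$ when it first appears.

In the first $P-d$ slots, admit each packet of a flow with $R_j\ne\varnothing$ independently with probability $(1-\epsilon)\rho$, and send it along $R_j$. Reject all other packets. An overloaded link drops its lightest packets. By Lemma 1, the expected admitted weight is at least
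$$
(1-6\epsilon)\rho^2(P-d)\,F(\lambda^{t_0},C).
$$

To bound the drops, fix a resource $r=(\ell,t')$ and a threshold $\theta$. For flows with $w_j>\theta$, let $Y_j$ indicate that flow $j$ books $r$, and let $X_j$ indicate that $\hat a_j=1$ and $\ell\in R_j$. Set both to zero for the other flows.

Revealed in clock order as in Lemma 3, these variables satisfy the hypothesis of Lemma 2, because $(1-\epsilon)\rho\lambda_j^t\le(1-\epsilon)\lambda_j^{t_0}$. Also $X\le c_\ell$ always. Taking $b=C_\ell-c_\ell\ge\epsilon C_\ell$ gives
$$
\mathbb E(Y-C_\ell)^+\le\epsilon^{-1}e^{-\epsilon^2C_\ell}\,\mathbb EY\le\frac{\epsilon}{L}\,\mathbb EY .
$$
Integrate over $\theta$ as in (5) and sum over resources. Each packet uses at most $L$ resources, so at most an $\epsilon$ fraction of the expected admitted weight is dropped.

By (8) and (2), the optimum earns at most $\rho^{-1}(P+d)F(\lambda^{t_0},C)$ in expectation from this frame's arrivals. Since $P\ge d/\epsilon$ and $6H/\Delta\le7\epsilon$, the ratio in every frame is at least
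$$
(1-7\epsilon)\,\rho^3\,\frac{P-d}{P+d}\ \ge\ 1-7\epsilon-7\epsilon-2\epsilon=1-16\epsilon .
$$
∎
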